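# Exponential gaps in the semidefinite programming hierarchy for graph bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, E.-Nagy and Sotirov obtained lower bounds on graph bandwidth from semidefinite programming (SDP) relaxations of the quadratic assignment problem. We study the Lasserre hierarchy over their formulation. If the bound at level $r$ is at most $k$, how large can the bandwidth be? For forests the answer is $2^{\Theta(k)}$ at every level $2\le r\le k/(100\log_2 k)$, whereas at level $k+1$ it is $k$ for all graphs. The extremal forests consist of one tree and isolated vertices. We also construct graphs of bandwidth at least $2^k-1$ in which every subtree has bandwidth at most $k$. Hence the bound in the recent solution of a problem of Chung and Seymour cannot be made polynomial.

**Keywords:** Graph bandwidth, semidefinite programming, quadratic assignment problem, Lasserre hierarchy, integrality gap

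## 1 Introduction

A numbering of a graph $G=(V,E)$ on $n$ vertices is a bijection $\phi:V\to\{1,\dots,n\}$. Its bandwidth is

$$\mathrm{bw}(G,\phi)=\max_{uv\in E}|\phi(u)-\phi(v)|,$$

and $\mathrm{bw}(G)$ is the least bandwidth of a numbering. Computing $\mathrm{bw}(G)$ is NP-hard [13], and so is approximating it within any constant factor, even on trees [8]. Approximation factors polylogarithmic in $n$ are known [9].

The first SDP relaxation is due to Blum et al. [2]. De Klerk, E.-Nagy and Sotirov [6] wrote the problem as a quadratic assignment problem (QAP). From the relaxation of Zhao et al. [16] they derived a bound $\mathrm{bw}_{ZKRW}$, and by fixing the position of one vertex they derived a stronger bound $\mathrm{bw}_{dKS}$. Both are tight for paths, cliques and complete bipartite graphs, but not in general. This raises the question of how far such bounds can be from the truth, and how much further strengthening helps.

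The question is of most interest when the bandwidth is small compared with $n$, as it is in applications to band matrices. In this regime the following is known:

- dynamic programming decides whether $\mathrm{bw}(G)\le k$ in time $f(k)n^{k+1}$ [14];
- for trees, a polynomial time algorithm either shows that the bandwidth exceeds $k$ or finds a numbering of bandwidth $k^{O(k)}$ [7];
- if every subtree of $G$ has bandwidth less than $k$, then $\mathrm{bw}(G)\le(10^{85}k^{28})^{4^k}$. This theorem of Chudnovsky, Lokshtanov and Nevo [3] solved a problem of Chung and Seymour [4].

### Main results and outline

In Section 2 we define the bound $\mathrm{bw}_r$ given by level $r$ of the Lasserre hierarchy for the QAP formulation. Level two already dominates both bounds of [6]. Put

$$F_r(k)=\sup\{\mathrm{bw}(G):\ G\text{ is a forest and }\mathrm{bw}_r(G)\le k\}.$$

Our main result, Theorem 12, is that

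$$F_r(k)=2^{\Theta(k)}\quad\text{for all}\quad 2\le r\le \frac{k}{100\log k},$$

with absolute implied constants, while $F_r(k)=k$ for $r>k$. So in the worst case an almost linear number of levels improves on level two only by a constant factor in the exponent. A logarithmic factor later, the hierarchy is exact.

The upper bounds are proved in Section 3 and the lower bounds in Section 4. The lower bound uses a tree in which every numbering has a place where exponentially many paths overlap. The relaxation misses this place for two reasons. Overlaps of moderate size are made rare, and their growth into large overlaps is forced only by parity contradictions that it cannot detect.

The simplest form of the overlap argument gives Theorem 7: the function in the Chung–Seymour problem is at least exponential, even for outerplanar graphs of maximum degree three.

### Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ for an indicator. Logarithms have base two. The length of a real interval $I$ is $|I|$, and $d(u,v)$ denotes graph distance. The *stretch* of a map $f:V\to\mathbb R$ is $\max_{uv\in E}|f(u)-f(v)|$. Its *load* is the largest number of vertices mapped into a closed interval of length one. If the stretch is at most a positive integer $S$ and the load is at most $M$, then sorting the vertices by $f$ shows that $\mathrm{bw}(G)\le SM$.

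## 2 SDP relaxations for graph bandwidth

### 2.1 The hierarchy

Let the variable $x_{vi}$ indicate that $\phi(v)=i$. The numberings of bandwidth at most $k$ are the solutions of

$$\begin{aligned}
&\textstyle\sum_i x_{vi}=1,\qquad \sum_v x_{vi}=1,\qquad x_{vi}^2=x_{vi},\\
&x_{vi}x_{vj}=0\ \ (i\ne j),\qquad x_{ui}x_{vi}=0\ \ (u\ne v),\\
&x_{ui}x_{vj}=0\ \ (uv\in E,\ |i-j|>k).
\end{aligned}\tag{1}$$

Following Lasserre [11], a *level-$r$ solution for $k$* is a linear functional $L$ on the polynomials of degree at most $2r$ such that

1. $L(1)=1$, and $L(f^2)\ge0$ whenever $\deg f\le r$;
2. $L(fg)=0$ whenever $g=0$ is an equation in (1) and $\deg(fg)\le2r$;
3. $L$ is nonnegative on monomials.

Let $\mathrm{bw}_r(G)$ be the least $k$ for which such a functional exists. Clearly $\mathrm{bw}_r(G)\le \mathrm{bw}_{r+1}(G)\le\mathrm{bw}(G)$.

For a level-one solution, the matrix with entries $L(x_{ui}x_{vj})$ is feasible for the QAP relaxation in [6]. Its objective value for the band $|i-j|\le k$ is $2|E|$. For a level-two solution with $L(x_{vi})>0$, the functional $f\mapsto L(x_{vi}f)/L(x_{vi})$ is a level-one solution that fixes $v$ at position $i$. Consequently,

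$$\mathrm{bw}_{ZKRW}\le\mathrm{bw}_1,\qquad \mathrm{bw}_{dKS}\le \mathrm{bw}_2 .$$

### 2.2 Local distributions

Let $L$ be a level-two solution for $k$. For $S\subseteq V$ with $|S|\le4$, the numbers $L(\prod_{v\in S}x_{v,\phi(v)})$ define a probability distribution on injective maps $\phi:S\to[n]$. These distributions have consistent marginals. We may therefore write $\Pr$ for events involving at most four vertices.

Induction along a path shows that $|\phi(u)-\phi(v)|\le k\,d(u,v)$ with probability one. The equations $\sum_u x_{ui}=1$ give

$$\sum_{u\ne v}\Pr\big(|\phi(u)-\phi(v)|\le D\big)\le 2D\qquad(v\in V,\ D\ge0).\tag{2}$$

## 3 Tightness of the bounds

Neither result of this section uses the semidefiniteness of $L$.

### 3.1 Level $k+1$

The following proof is the usual gluing of local solutions along a path; compare [1] and [14].

**Theorem 1** *If $\mathrm{bw}_{k+1}(G)\le k$, then $\mathrm{bw}(G)\le k$.*

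*Proof.* Call a sequence $v_a,\dots,v_b$ *positive* if $L(\prod_{i=a}^b x_{v_i,i})>0$. Consecutive parts of a positive sequence are positive. Since $\sum_vx_{vi}=1$, a positive sequence of at most $2k$ terms extends to the next position on either side. Hence any given vertex occurs in a sequence $v_1,\dots,v_n$ whose consecutive parts of at most $2k+1$ terms are all positive.

Let $u$ be a neighbor of $v_i$. Multiply the monomial of the positions within distance $k$ of $i$ by $\sum_jx_{uj}$. Some term has positive value, and (1) then forces $|i-j|\le k$ and $v_j=u$. Thus the entire component of the given vertex occurs in the sequence. Sending each of its vertices to its first occurrence is injective and has stretch at most $k$. ■

### 3.2 Level two on trees

Fix a level-two solution for $k\ge1$ and a subtree $T$ of $G$. Here distances are measured in $T$. Write $v\in[a,b]$ for the event that $\phi(v)$ lies weakly between $\phi(a)$ and $\phi(b)$. For a subtree $W$ of $T$ put

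$$c_W(v)=\sum_{ab\in E(W)}\Pr(v\in[a,b]),\qquad w(W)=\max_{v\in W}c_W(v).$$

Root $T$ and assign each edge to its lower end. Then (2) gives $w(T)\le2k+1$. Moreover, if $W$ has an edge, then

$$\Pr(v\in[a,b])\le c_W(v)\qquad(a,b\in W).\tag{3}$$

For $a\ne b$ this follows by induction along the $a$–$b$ path, because $v\in[a,b]$ implies $v\in[a,b']$ or $v\in[b',b]$. For $a=b$ the probability is zero unless $v=a$, and then an edge at $a$ contributes one to $c_W(v)$.

We use induction on $w$. Recursion along a spine and folding of the line also appear in [7] and [3]. The point here is to lose only a constant factor in each step.

Put $\delta=1/36$. Let $j\ge1$, and let $U$ be a subtree with $w(U)\le j\delta$. Call a subtree $H$ of $U$ *heavy* if $w(H)>(j-1)\delta$, and *light* otherwise. In each heavy $H$ choose a vertex attaining $w(H)$, its *peak*. If $v$ is this peak, and the subtree $W\subseteq U$ has an edge but shares no edge with $H$, then (3) gives

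$$\Pr(v\in[a,b])<\delta\qquad(a,b\in W).\tag{4}$$

A *comb* in $U$ consists of a path, its *spine*, and light subtrees, its *teeth*. Each tooth has at least one edge and meets the spine in one vertex, and the teeth are otherwise disjoint.

List the teeth at the first spine vertex, then the first spine edge, then the teeth at the second spine vertex, and so on. Split this list by repeatedly removing its shortest heavy initial part. We obtain edge-disjoint subtrees $H_1,\dots,H_q$, all heavy except possibly the last. Each $H_i$ consists of at most two consecutive parts of the list, called *pieces*, each of which is light or a single edge. Let $H_i$ have $\sigma_i$ edges, of which $d_i$ are on the spine.

**Lemma 2** *For $3\le i\le q-3$ we have $\sigma_i\le4k(d_{i-2}+\dots+d_{i+2})$.*

*Proof.* Put $D=d_{i-2}+\dots+d_{i+2}$, and fix a spine vertex $x$ of $H_i$. Call a vertex $z$ *near* if $|\phi(z)-\phi(x)|\le kD$, and *far* otherwise. Sides are taken with respect to $\phi(x)$. Let $u,u'$ be the peaks of $H_{i-2},H_{i-1}$, and let $v,v'$ be those of $H_{i+1},H_{i+2}$. By (4), none of them equals $x$.

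If $u$ and $v$ are on the same side, then $u\in[x,v]$ or $v\in[x,u]$. This has probability less than $2\delta$, by (4) applied to the union of three consecutive subtrees. The same holds for $u'$ and $v$. Hence $u$ and $u'$ are on different sides with probability less than $4\delta$.

The spine vertices of all five subtrees are always near. So if $u,u'$ are both far and on the same side, one of them lies between two vertices of the other's subtree. This has probability less than $2\delta$.

Now let $z\ne x$ be a vertex of $H_i$. If $z$ is far, $u$ is near, and they are on the same side, then $u\in[x,z]$. This has probability less than $\delta$, and likewise for $u'$. Altogether, $z$ is far and on the side of $u$ with probability less than $8\delta$. The same holds for $v$, so

$$\Pr(z\text{ is far})<2\delta+8\delta+8\delta=1/2.$$

Summing over $z$ and using (2) gives $\sigma_i/2\le2kD$. Each step involved at most four vertices. ■

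**Lemma 3** *There is an absolute constant $C$ with the following property. Let $j\ge0$ be an integer, let $U$ be a subtree of $T$ with $\sigma$ edges and $w(U)\le j\delta$, and let $s,t\in U$. Let $I$ be a closed interval with $|I|\ge\sigma$, and let $p,p'\in I$ satisfy $|p-p'|\le\Lambda\,d(s,t)$, where $\Lambda\ge0$. Then some map $f:V(U)\to I$ with $f(s)=p$ and $f(t)=p'$ has stretch at most $\Lambda+4kj$ and load at most $2C^j$.*

*Proof.* If $\sigma\le1$, the conclusion holds regardless of $w(U)$. This covers $j=0$. Let $j\ge1$ and $\sigma\ge2$.

*Splitting into combs.* Root $U$ at $s$. The branch of an edge consists of that edge and everything below it. No three heavy branches are pairwise edge-disjoint. Otherwise one of their peaks would lie between the other two with probability at least $1/3$, contrary to (4).

So the edges with heavy branches, together with the $s$–$t$ path, form the union of that path and at most two further paths. Each further path meets the earlier ones only in its first vertex. All other branches are light. Thus $U$ splits into at most three combs with these paths as spines.

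*Mapping one comb.* Put $\ell=|p-p'|$. Let $\Lambda'=\ell/d(s,t)$ for the first comb if $s\ne t$, and let $\Lambda'=0$ in all other cases. Starting at zero, give the spines of $H_1,\dots,H_q$ consecutive intervals of lengths

$$\Lambda'd_i+\min\{4kd_i,\ \sigma_{i-2}+\dots+\sigma_{i+2}\},$$

where missing terms are zero. Space each spine evenly in its interval. This prescribes positions for the first and last spine vertex of every piece, and pieces share no other vertices. If the whole spine has $d$ edges, it ends in $[\Lambda'd,\Lambda'd+5\sigma]$.

For $3\le i\le q-3$ let $I_i$ be the union of the intervals with indices $i-2,\dots,i+2$. Then $|I_i|\ge\sigma_i$. Indeed, either one of the five minima equals its second argument, which is at least $\sigma_i$, or Lemma 2 applies. For the at most five other indices let $I_i=[0,\Lambda'd+5\sigma]$.

Map each piece of $H_i$ into $I_i$ by induction, with $j-1$ and $\Lambda+4k$ in place of $j$ and $\Lambda$. Each $I_i$ of the first kind has length at least one, so a closed unit interval meets at most 15 of them. The comb therefore has load at most $40\cdot2C^{j-1}$ and stretch at most $\Lambda+4kj$.

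*Folding.* Translate the maps of the second and third combs so that they agree with the earlier ones at their first vertices. This maps $U$ into $[0,\ell+15\sigma]$, with $s$ at $0$ and $t$ at some $\ell'\ge\ell$. Compose with $y\mapsto\min\{y,\ell+\ell'-y\}$, and then with an isometry taking $0,\ell$ to $p,p'$.

The range now has length at most $16|I|$. Fold it into $I$ by repeated reflection at the ends of $I$, which takes at most 18 isometric parts. The stretch does not increase, and $C=40\cdot3\cdot2\cdot18$ suffices. ■

Taking $U=T$, $s=t$, $p=p'$, $\Lambda=0$ and $j=36(2k+1)$, we obtain the following theorem.

**Theorem 4** *If $\mathrm{bw}_2(G)\le k$, then every subtree of $G$ has bandwidth at most $2^{O(k)}$. In particular, $F_2(k)\le2^{O(k)}$.*

**Remark 5** *With the theorem of [3] quoted in the introduction, this bounds $\mathrm{bw}(G)$ by a function of $\mathrm{bw}_2(G)$ for all graphs. The resulting function is triply exponential.*

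## 4 Negative results

### 4.1 Nested intervals and subtrees

Fix a numbering $\phi$ of bandwidth at most $B$. The *span* of a connected subgraph is the smallest real interval containing its numbers. The subgraph *covers* each interval contained in its span. The span of a path with $\ell$ edges has length between $\ell$ and $B\ell$. Arguments with nested spans go back at least to [4].

**Lemma 6** *(a) At most $\mathrm{bw}(G,\phi)$ vertex-disjoint connected subgraphs cover a given interval of positive length.*

*(b) Let a path that covers $I$ be cut into consecutive subpaths sharing their ends. Suppose each subpath is contained in a given connected subgraph of diameter at most $|I|/(2B)$. Then one of these subgraphs has its span inside $I$.*

*Proof.* For (a), take a nonintegral point of the interval. Each subgraph has an edge passing over this point, and the left ends of these edges are distinct. For (b), take a subpath whose span contains the midpoint of $I$. ■

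**Theorem 7** *For every $k\ge1$ there is a connected outerplanar graph of maximum degree at most three whose bandwidth is at least $2^k-1$ and whose subtrees all have bandwidth at most $k$.*

*Proof.* Put $B=2^k$. List the words $\tau$ over $\{1,2,3\}$ of length less than $k$, shorter words first. Give them numbers $\ell_\tau$, each $100B$ times the next, the last being one.

A *ring* of type $\tau$ is a cycle made of three arcs with $\ell_\tau$ edges each. Start with a ring whose type is the empty word. Whenever $\tau i$ is listed, cut arc $i$ of each ring of type $\tau$ into blocks of $10\ell_{\tau i}$ edges. Join the middle vertex of each block by an edge to an arc end of a new ring of type $\tau i$.

Suppose $\phi$ has bandwidth at most $B$. The spans of the three arcs of a ring meet pairwise, so they have a common point. Two of them extend at least $\ell_\tau/2$ from that point on the same side. Thus two arcs $i,i'$ cover a common interval of length $\ell_\tau/2$.

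Choose the first ring, let $I$ be such an interval, and declare the words $i,i'$ active. Go through the rest of the list. At an active word $\tau$ we have $|I|\ge50B\ell_\tau$, and an arc carrying rings of type $\tau$ covers $I$. A block with its ring has diameter at most $14\ell_\tau$. By Lemma 6(b), we can choose one of these rings with span inside $I$. Shrink $I$ to an interval of length $\ell_\tau/2$ covered by two of its arcs $i,i'$, and activate $\tau i,\tau i'$ if they are listed. In the end $2^k-1$ chosen rings cover $I$, and Lemma 6(a) gives the lower bound.

Every subtree lies in a spanning tree, which is obtained by deleting one edge from each ring. Give each resulting path consecutive integer coordinates $y$, so that the edges between rings join equal coordinates. By induction, a ring of type $\tau$ and its descendants lie within $4\ell_\tau$ of its point of attachment.

Two rings of types $\tau,\tau'$ on the same parent are attached at least $5\ell_\tau+5\ell_{\tau'}$ apart. Hence rings of equal depth $j$ have disjoint sets of coordinates. The map $ky+j$ is therefore injective, and it has stretch at most $k$. ■

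### 4.2 Two auxiliary lemmas

The first lemma gives a system of constraints on $N$ shifts that is far from satisfiable, but appears satisfiable at low degree. Its part (c) is the argument of Grigoriev [10] and Schoenebeck [15] for parity equations. We also use Mader's theorem [12] that a graph of average degree at least $4t$ has a $t$-connected subgraph.

Given partially defined functions $o_1,\dots,o_N$ on a set $\Omega$, we say that a function has *order at most $a$* if it is a linear combination of products of at most $a$ indicators $\mathbf 1[o_i=z]$. Such an indicator is zero where $o_i$ is undefined.

**Lemma 8** *For positive integers $\kappa,N$ there exist a positive integer $P$, sets $D_{ij}=-D_{ji}\subseteq\mathbb Z_P$ for $i\ne j$, a finite set $\Omega$, partial functions $o_1,\dots,o_N$ from $\Omega$ to $\mathbb Z_P$, and a linear functional $\mathcal E$ on $\mathbb R^\Omega$ with $\mathcal E(1)=1$, such that:*

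*(a) for each $z\in\mathbb Z_P^N$ there is a set of at least $N/(24\kappa)$ indices on which $z_i-z_j\notin D_{ij}$ for all $i\ne j$;*

*(b) $o_i-o_j\in D_{ij}$ wherever both are defined;*

*(c) $\mathcal E(f^2)\ge0$ if $f$ has order at most $\kappa$, and $\mathcal E(f\cdot\mathbf 1[o_i\text{ is defined}])=\mathcal E(f)$ if $f$ has order less than $2\kappa$.*

*Proof.* Let $\mathcal H$ be the set of $6\kappa$-connected graphs with vertices in $[N]$. Choose a vertex $v_H$ in each, and put $\Omega=\prod_{H\in\mathcal H}\{\pm1\}^{E(H)}$.

The *state* of $i$ is the list of signs of all edges at $i$, in all $H$. It is *proper* if, in each $H$ containing $i$, these signs have product $-1$ when $i=v_H$ and product $1$ otherwise. Code the pairs consisting of an index and one of its proper states by distinct powers of two. Let $P$ exceed the sum of all codes.

Define $o_i$ to be the code of the state of $i$ when this state is proper. Let $D_{ij}$ consist of the differences of the codes of proper states of $i$ and $j$ that agree on all edges $ij$. Then (b) holds.

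For (a), form the graph of pairs with $z_i-z_j\in D_{ij}$, and suppose it contains some $H\in\mathcal H$. For each edge of $H$ choose two states realizing the difference. Around a cycle the differences sum to zero. By the choice of codes, the two edges at each vertex of the cycle therefore use the same state of that vertex.

Any two edges at a vertex of $H$ lie on a cycle. So each vertex has one proper state, and these states define signs on $E(H)$. The product of all vertex products is $-1$, although each sign occurs twice. This is a contradiction. By Mader's theorem, every subgraph of our graph has a vertex of degree less than $24\kappa$. Greedy coloring gives (a).

For $F\subseteq E(H)$ let $\chi_F$ be the product of the signs on $F$, and let $\partial U$ denote the edge cut of a vertex set $U$. Define

$$\mathcal E_H(\chi_F)=\begin{cases}(-1)^{\mathbf 1[v_H\in U]}&\text{if }F=\partial U\text{ with }|U|\le2\kappa,\\0&\text{otherwise.}\end{cases}$$

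The set $U$ is unique, since $H$ is connected and has more than $6\kappa$ vertices. Let $\mathcal E$ be the tensor product of the $\mathcal E_H$. If all edges of a cut meet a set $S$ with $|S|\le2\kappa$, then the cut is $\partial U$ for some $U\subseteq S$, because $H-S$ is connected.

Consider the edge sets that have a vertex cover of size at most $\kappa$. Call two of them equivalent if their symmetric difference is a cut. Fix $F_0$ in a class, and write $F\triangle F_0=\partial U_F$ with $|U_F|\le2\kappa$ for each $F$ in that class. If $F\triangle F'=\partial U$ with $|U|\le2\kappa$, then $U\triangle U_F\triangle U_{F'}$ has an empty cut and at most $6\kappa$ vertices, so it is empty.

Hence the matrix with entries $\mathcal E_H(\chi_F\chi_{F'})$ is block diagonal, with blocks of the form $ss^T$. Tensor products preserve positive semidefiniteness, which proves the first part of (c).

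Finally, suppose $F$ has a vertex cover of size at most $2\kappa$ containing $i$. Then $\mathcal E_H(\chi_{\partial\{i\}}\chi_F)=(-1)^{\mathbf 1[i=v_H]}\mathcal E_H(\chi_F)$. The indicator that $o_i$ is defined is the product of $(1+(-1)^{\mathbf 1[i=v_H]}\chi_{\partial\{i\}})/2$ over all $H$ containing $i$. This proves the second part. ■

The second lemma lets us disregard rare events exactly, with no error term.

**Lemma 9** *Let $c=(c_\tau)_{\tau\in J}$ be finitely many independent random variables with finite ranges. Let $Y_\tau$ be sets with $\Pr(c_\tau\in Y_\tau)=1/(2|J|)$, and put $M(c)=\{\tau:c_\tau\in Y_\tau\}$. Let $\mathcal V$ be a family of subsets of $J$ closed under taking subsets. Suppose $\Phi$ is a sum of functions, each depending only on the coordinates in one member of $\mathcal V$. If $\Phi(c)\ge0$ whenever $M(c)\in\mathcal V$, then $\mathbb E\,\Phi\ge0$.*

*Proof.* Put $\varepsilon=1/(2|J|)$ and $\psi(M)=\mathbb E[\Phi\mid M(c)=M]$. Then $\psi$ is a sum of functions of $M\cap S$ with $S\in\mathcal V$. By Möbius inversion,

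$$\psi(M)=\sum_{S\in\mathcal V,\ S\subseteq M}a_S,\qquad a_S=\sum_{M'\subseteq S}(-1)^{|S\setminus M'|}\psi(M').$$

Therefore

$$\mathbb E\,\Phi=\sum_{S\in\mathcal V}a_S\varepsilon^{|S|}=\sum_{M\in\mathcal V}\psi(M)\,\varepsilon^{|M|}\sum_{S\in\mathcal V,\ S\supseteq M}(-\varepsilon)^{|S\setminus M|}.$$

The inner sum is at least $2-(1+\varepsilon)^{|J|}\ge2-e^{1/2}>0$. ■

### 4.3 Construction of the tree

Fix positive integers $r,h,m$ with $N:=2^h\ge96r$. Apply Lemma 8 with $\kappa=4r$, and put

$$A=\lceil N/(96r)\rceil,\qquad B=A^{m-1}.$$

As in the reduction of [7], choices will be encoded by the shifts of long paths.

**Types.** A *gadget of stage $j$* is a word $\gamma\in[N]^j$, where $0\le j<m$. Each gadget has its own complete binary tree of depth $h$, with leaves $(\gamma,1),\dots,(\gamma,N)$. For $j<m-1$, make the root of the tree of $\gamma i$ the only child of $(\gamma,i)$.

The nodes of the resulting rooted tree $J$ are called *types*, and the nodes $(\gamma,i)$ are called *exit types*. A *root path* is the set consisting of a type and all its ancestors. Put $Q=8r|J|$.

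**Tests.** For each gadget $\gamma$, each pair $i<i'$, and all $z,z'\in\mathbb Z_P$ with $z-z'\in D_{ii'}$, there is a *test*. It demands even parity from the triple $(\gamma,i,z)$ and odd parity from the triple $(\gamma,i',z')$.

**Scales.** We form one list of integers, going through the stages in increasing order. Stage $j$ contributes, in this order:

1. a number $\ell_\tau$ for each of its types, with parents before children;
2. a number $s_j$;
3. a number $u_\theta$ for each of its tests $\theta$.

Put $q=100PQB^2$. Each number in the list is $q$ times the next, and the last is $q$.

An integer $a$ *passes* $(\gamma,i,z)$ if $\lfloor a/u_\theta\rfloor$ has the demanded parity for every test $\theta$ involving this triple.

**Arms.** An *arm* of type $\tau$ is a path with vertices $p_1,\dots,p_{(Q+1)\ell_\tau}$. Its *rod* is the subpath formed by the vertices $p_{Q\ell_\tau+a}$, with *indices* $0\le a\le\ell_\tau$.

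On a rod of exit type $(\gamma,i)$ and stage $j$, an index $a$ is *open* if it passes $(\gamma,i,\lfloor a/s_j\rfloor\bmod P)$. On all other rods every index is open. A *block of length $b$* is a subpath of a rod between the indices $ab$ and $(a+1)b$, for an integer $a$.

The tree $T$ is built from one arm of the root type. For each arm and each child $\tau$ of its type, cut its rod into blocks of length $4Q\ell_\tau$. For every such block whose first index is open, join its first vertex to the vertex $p_1$ of a new arm of type $\tau$. By divisibility, all indices of such a block except possibly the last are then open.

### 4.4 The bandwidth of the tree

**Proposition 10** $\mathrm{bw}(T)\ge A^{m-1}$.

*Proof.* Let $\phi$ have bandwidth at most $B$. We go through the scales, choosing rods and shrinking an interval $I$ that all chosen rods cover. After treating a scale $a$ we will have $|I|\ge a/(7B)$. Before treating it we thus have $|I|\ge qa/(7B)\ge14QBa$.

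Initially, choose the root rod, let $I$ be its span, and declare the empty gadget active. Scales belonging to inactive gadgets are skipped.

*The scale $\ell_\tau$.* If the parent of $\tau$ is in the same gadget, consider the chosen rod of the parent type. Otherwise consider the selected block of that rod, defined below. In both cases we have a path that covers $I$ and consists of blocks of length $4Q\ell_\tau$, each carrying an arm of type $\tau$.

A block with its arm has diameter at most $6Q\ell_\tau$. By Lemma 6(b), one of these arms has its span inside $I$. Choose its rod, and replace $I$ by the span of this rod.

*The scale $s=s_j$.* Call the blocks of length $s$ on the chosen exit rods of stage $j$ *slots*. Take $I'\subseteq I$ of length $s$. The slots whose spans meet $I'$ lie in an interval of length $(2B+1)s$. Each has $s$ vertices of its own, so there are at most $2B+1$ of them.

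The ends of their spans cut $I'$ into at most $4B+3\le7B$ intervals. Replace $I$ by the longest one. Each chosen rod of type $(\gamma,i)$ in this stage has a slot whose span contains the midpoint of $I$, and this slot covers $I$. If its first index is $a$, put $z_{\gamma,i}=a/s\bmod P$.

For each active $\gamma$ of stage $j$, Lemma 8(a) gives $A$ indices $i$ such that no test involves two of the triples $(\gamma,i,z_{\gamma,i})$. *Select* these triples and their slots. If $j<m-1$, activate the corresponding gadgets $\gamma i$.

*The scale $u_\theta$.* The test $\theta$ involves at most one selected triple. If it involves one, cut the current selected block of that triple into blocks of length $2u_\theta$. By Lemma 6(b), one of them has its span inside $I$. Make its half with the demanded parity the new selected block, and replace $I$ by the span of this half. All other selected blocks still cover $I$.

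After the last test of the stage, all indices of each selected block except possibly the last are open. This is what the next stage requires.

Stage $m-1$ has $A^{m-1}$ active gadgets, so at least that many disjoint rods cover the final interval. Now apply Lemma 6(a). ■

### 4.5 A solution of the relaxation

Put

$$\mu=m(h+1)+\sum_{d=0}^h\min\{m2^d,\,4r\},\qquad K=2\mu+1 .$$

The term $d=h$ shows that $K\ge4r$.

**Proposition 11** *Adding a suitable number of isolated vertices to $T$ gives a forest $G$ with $\mathrm{bw}_r(G)<3K$.*

*Proof.* Put $\rho=2r$. It suffices to satisfy conditions 1 and 2 of Section 2.1 at level $\rho$. Every monomial $g$ of degree at most $2r$ then has $L(g)=L(g^2)\ge0$.

**Step 1: coordinates.** Let $c\in\mathbb Z_Q^J$ and $\omega=(\omega_0,\dots,\omega_{m-1})\in\Omega^m$. Consider an arm of type $\tau$ attached to a vertex with coordinate $y_0$, taking $y_0=0$ for the root arm. Give $p_a$ the coordinate

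$$y(p_a)=y_0+a+\min\{a,\Delta\},$$

where $0\le\Delta<Q\ell_\tau$ is chosen so that the rod starts at a coordinate congruent to $c_\tau\ell_\tau+b$ modulo $Q\ell_\tau$.

Here $b=0$ unless $\tau$ is an exit type. For $\tau=(\gamma,i)$ of stage $j$, let $b$ be $s_j$ times the residue of $-o_i(\omega_j)$ in $\{0,\dots,P-1\}$. If $o_i(\omega_j)$ is undefined, leave $y$ undefined on this arm and its descendants.

An arm and its descendants lie strictly inside the coordinate range of the block to which the arm is attached. All coordinates lie in $[n_0]$, where $n_0=3Q\ell_{\rm root}$. The following properties are immediate.

(i) Adjacent vertices have coordinates differing by at most two. Distinct vertices of the same type have distinct coordinates.

(ii) The function $\mathbf 1[y(v)=t]$ depends on $c$ only through one root path. For fixed $c$, it has order at most one in each $\omega_j$.

(iii) If $y(v)=t$ and $\tau$ is the parent of the type of $v$, then $c_\tau$ equals $\lfloor t/\ell_\tau\rfloor$ or $\lfloor t/\ell_\tau\rfloor-1$ modulo $Q$.

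**Step 2: one chain of gadgets at each coordinate.** For $\gamma$ of stage $j<m-1$, let $e_{t,\gamma,i}$ indicate that $o_i(\omega_j)$ is defined and that $t$ passes

$$\big(\gamma,\ i,\ \lfloor t/s_j\rfloor+o_i(\omega_j)\bmod P\big).$$

By the choice of $b$, a vertex at coordinate $t$ on a rod of type $(\gamma,i)$ has an open index exactly when $e_{t,\gamma,i}=1$. For fixed $t$ and $\gamma$, at most one of these indicators equals one. Indeed, by Lemma 8(b), any two of the triples are involved in a common test, which demands opposite parities.

For $\gamma=(i_1,\dots,i_j)$ define

$$E_{t,\gamma}=\Big(1-\sum_ie_{t,\gamma,i}\Big)\prod_{a=1}^je_{t,(i_1,\dots,i_{a-1}),i_a},$$

omitting the first factor if $j=m-1$. For fixed $t$, these are the indicators of a partition of $\Omega^m$. They have order at most one in each component of $\omega$. Since arms are attached only to open blocks, we have:

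(iv) If $E_{t,\gamma}=1$ and $y(v)=t$, then the gadget of $v$ is a prefix of $\gamma$.

**Step 3: the functional.** We give each coordinate $t$ the $K$ positions $(t,1),\dots,(t,K)$, and order all positions lexicographically. For each $t$ introduce a variable $\lambda_t\in[K]^J$.

There is a linear functional $\mathcal I_t$ on the functions of $\lambda_t$ with the following property. If $g$ depends only on a set $S$ of at most $K$ types, then $\mathcal I_t(g)$ is its average over the injections $S\to[K]$.

To define it, take a basis of $\mathbb R^{[K]}$ containing the constant one, and form the product basis. For a product, let $S$ be the set of its nonconstant factors. Use the above average if $|S|\le K$, and zero otherwise. The property follows because a restriction of a uniform random injection is uniform. This is the standard local solution of the pigeonhole principle; see [5]. It is not itself positive semidefinite when $|J|>K$.

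Let $\mathcal I=\bigotimes_t\mathcal I_t$. With $c$ uniformly distributed, define

$$L=\mathbb E_c\otimes\mathcal E^{\otimes m}\otimes\mathcal I$$

on the functions of $(c,\omega,\lambda)$. For a vertex $v$ of type $\tau$ put

$$\xi_{v,(t,a)}=\mathbf 1[y(v)=t]\ \mathbf 1[\lambda_t(\tau)=a].$$

By (i), these functions satisfy identically the equations in (1) for idempotence, for two positions of one vertex, and for edges, with $k=3K-1$. Furthermore,

$$L\Big(g\sum_p\xi_{vp}\Big)=L(g),\qquad L(g\,\xi_{up}\xi_{vp})=0\quad(u\ne v)\tag{5}$$

for all monomials $g$ in the $\xi$'s that keep the total degree at most $2\rho$.

The first equation follows from Lemma 8(c), since $\sum_p\xi_{vp}$ indicates that $y(v)$ is defined. For the second, if $u,v$ have the same type, the product vanishes by (i). Otherwise it requires two types to have the same value under one $\lambda_t$. It involves at most $2\rho\le K$ types, so $\mathcal I_t$ annihilates it.

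**Step 4: positive semidefiniteness.** Let $f$ be a polynomial of degree at most $\rho$ in the $\xi$'s. For $X\subseteq[n_0]$ put

$$f_X=\prod_{t\in X}(\mathrm{id}-\mathcal I_t)\prod_{t\notin X}\mathcal I_t\ f .$$

Then $f=\sum_Xf_X$, and $f_X=0$ if $|X|>\rho$. If $t\in X\setminus X'$, then $f_{X'}$ does not depend on $\lambda_t$ and $\mathcal I_tf_X=0$. So $L(f_Xf_{X'})=0$ for $X\ne X'$. It remains to prove $L(f_X^2)\ge0$ for a fixed $X$ with $|X|\le\rho$.

The function $f_X$ is a sum of terms $g(c,\omega)\,g'(\lambda)$. Here $g$ is a product of at most $\rho$ indicators $\mathbf 1[y(v)=t]$. The factor $g'$ depends on $\lambda_t(\tau)$ only if $t\in X$ and $g$ contains $\mathbf 1[y(v)=t]$ for some $v$ of type $\tau$.

Let $\mathcal V$ be the family of subsets of unions of $2\rho$ root paths. By (ii), the function

$$\Phi(c)=(\mathcal E^{\otimes m}\otimes\mathcal I)(f_X^2)$$

has the form required in Lemma 9. Choose $Y_\tau\subseteq\mathbb Z_Q$ of size $2\rho=Q/(2|J|)$ that contains the two residues in (iii) for every $t\in X$. By Lemma 9, it suffices to show that $\Phi(c)\ge0$ when $M(c)\in\mathcal V$. Fix such a $c$.

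We claim that, for any gadget $\gamma$, at most $\mu$ types of $M(c)$ belong to prefixes of $\gamma$. The root path of the top type of $\gamma$ has at most $m(h+1)$ types. The part of any other root path that lies off this path, but within prefixes of $\gamma$, is contained in a single gadget. The $2\rho=4r$ root paths covering $M(c)$ therefore contribute at most $4r$ further types at depth $d$ within their gadgets. The prefixes have at most $m2^d$ types at that depth. Summing over $d$ proves the claim.

For a tuple $\Gamma=(\gamma_t)_{t\in X}$ put $E_\Gamma=\prod_{t\in X}E_{t,\gamma_t}$. These indicators partition $\Omega^m$, so

$$\Phi(c)=\sum_\Gamma(\mathcal E^{\otimes m}\otimes\mathcal I)\big((E_\Gamma f_X)^2\big).$$

Suppose that $E_\Gamma f_X$ depends on $\lambda_t(\tau)$. By (iii) and (iv), either $\tau$ is the root type, or its parent lies in $M(c)$ and belongs to a prefix of $\gamma_t$. Each type has at most two children, so for each $t$ there are at most $2\mu+1=K$ such types.

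Consequently, $\mathcal I$ acts on $(E_\Gamma f_X)^2$ as a true average over injections. For each choice of these injections, $E_\Gamma f_X$ has order at most $\rho+\rho=\kappa$ in each $\omega_j$. By Lemma 8(c), its square has nonnegative value under $\mathcal E^{\otimes m}$. Hence $\Phi(c)\ge0$, and $L(f^2)\ge0$ follows.

**Step 5: a bijection.** Add an isolated vertex $w_p$ for each position $p$. Append a new position $p_v$ for each vertex $v$ of $T$. The numbers of vertices and positions are now equal. Substitute

$$x_{v,p}=\xi_{vp},\qquad x_{w_p,p}=1-\sum_v\xi_{vp},\qquad x_{w_p,p_v}=\xi_{vp},$$

and set all other variables to zero. Thus $w_p$ takes position $p$ if it is free, and takes position $p_v$ if $v$ occupies $p$.

The substitution is affine, so it preserves positive semidefiniteness. Each equation of (1) becomes a linear combination of the identities in Step 3 and the equations $\sum_p\xi_{vp}=1$ and $\xi_{up}\xi_{vp}=0$, with no increase of degree. Condition 2 therefore follows from (5). ■

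### 4.6 The main theorem

**Theorem 12** *There is an absolute constant $C'$ such that, for all sufficiently large $k$:*

*(a) $2^{k/200}\le F_r(k)\le2^{C'k}$ for $2\le r\le k/(100\log k)$;*

*(b) $F_r(k)\ge k^{\log k}$ for $1\le r\le k/(100\log\log k)$;*

*(c) $F_r(k)=k$ for $r\ge k+1$.*

*Proof.* The function $F_r(k)$ is nonincreasing in $r$. Theorem 4 gives the upper bound in (a). Theorem 1, together with the star with $2k$ leaves, gives (c). By Propositions 10 and 11,

$$F_r(k)\ge A^{m-1}\qquad\text{whenever}\qquad 6\mu+2\le k.$$

For (a), take $r=\lfloor k/(100\log k)\rfloor$, $h=\lceil2\log k\rceil$ and $m=r+1$. Then

$$6\mu\le6(5r+1)(h+1)=(0.6+o(1))k.$$

Moreover $A\ge k$, so $A^{m-1}\ge k^r\ge2^{k/200}$.

For (b), take $r=\lfloor k/(100\log\log k)\rfloor$ and $m=\lceil\log^2k\rceil+1$. Choose $h$ with $192r\le2^h<384r$, so that $A\ge2$. In the definition of $\mu$, the terms with $m2^d\le4r$ sum to at most $8r$, and there are at most $\log m+8$ other terms. Hence

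$$6\mu\le6m(h+1)+24r(\log m+10)=(0.48+o(1))k,$$

while $A^{m-1}\ge k^{\log k}$. ■

**Remark 13** *A solution for bandwidth is also a solution for the cyclic version of (1), and cyclic bandwidth is at least half of bandwidth. The lower bounds in Theorem 12 therefore hold, up to a factor of two, for the hierarchy over the cyclic bandwidth formulation of [6].*

## 5 Conclusion and summary

We have determined, up to a constant factor in the exponent, the worst-case guarantee on forests of the QAP-based SDP bounds at all levels from two to $k/(100\log k)$. Table 1 collects the results.

| Hypothesis | Graphs | Largest possible bandwidth |
|---|---|---|
| $\mathrm{bw}_r\le k$, with $2\le r\le k/(100\log k)$ | forests | $2^{\Theta(k)}$ |
| $\mathrm{bw}_r\le k$, with $r\le k/(100\log\log k)$ | forests | at least $k^{\log k}$ |
| $\mathrm{bw}_r\le k$, with $r\ge k+1$ | all | $k$ |
| all subtrees have bandwidth at most $k$ | outerplanar | at least $2^k-1$ |

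Table 1: Worst cases for the different lower bounds, for large $k$.

The forests in Theorem 12(a) are very large, and this cannot be avoided. If $\mathrm{bw}_2(G)\le k$, then (2) shows that each ball of radius $d$ has at most $2kd+1$ vertices. Feige [9] proved that such graphs have bandwidth $O(k\log^4n)$. An exponential gap thus requires $n$ to be at least doubly exponential in $k$, which is consistent with the good numerical results for small graphs in [6].

Two questions remain open here. The upper bound $2^{O(k)}$ is proved only for forests, and we do not know whether it holds for all graphs. The lower bound uses isolated vertices, and we do not know whether it holds for connected graphs.
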